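# BIAS AND THE ASYMPTOTIC VARIANCE OF $L_2$ NORMS OF THE DEVIATIONS OF ORTHOGONAL SERIES DENSITY ESTIMATES

Claude

*Autonomous unpublished manuscript*

Let $(\phi_\nu)$ be a complete orthonormal system on $[0,1]$, $f$ a bounded density and $w$ a bounded weight function. Under a growth condition on $m$, the normalized $L_2$ deviation of the $m$-term series estimate of $fw$ is approximately normal with variance $2V_m(fw^2)$. For the trigonometric system $V_m(h)\to\int h^2$. We determine how far another system can depart from this value while still approximating smooth functions well. Suppose that its largest bias on the periodic Sobolev ball of order $s>0$ is asymptotically at most that of $\theta m$ trigonometric terms. Then, for bounded $h\ge0$,
$$\liminf V_m(h)\ge \frac{8s^2}{(2s+1)(4s+1)}\,\theta\int h^2 ,$$
and the constant is best possible for every $\theta<1$. At $\theta=1$ the constant jumps to $1$, and the trigonometric limit is forced. For $\theta=1-\varepsilon$ and $0\le h\le 1$, the largest possible value of $\limsup|V_m(h)-\int h^2|$ has exact order $\varepsilon^{2s}$ if $s<\frac12$, and $\varepsilon\log(1/\varepsilon)$ if $s\ge\frac12$. No system with $\theta>0$ has a limiting variance free of $f$. For $w=1$, however, a reordering of the trigonometric system gives a distribution-free limit, at the price of an arbitrarily slowly growing factor in the bias. The results are applied to the comparison of goodness-of-fit tests.

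*Key words and phrases.* Orthonormal expansions, integrated squared error, asymptotic variance, rigidity, distribution-free limit, goodness-of-fit.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations from a bounded density $f$ on $[0,1]$. Let $w$ be a weight function, which here means a bounded Borel function that is positive on $(0,1)$. Put $g=fw$ and $h=fw^2$. By a *system* we mean a real complete orthonormal sequence $(\phi_\nu)_{\nu\ge1}$ in $L_2[0,1]$. Given a system, one estimates $g$ by
$$g_n=\sum_{\nu\le m}\hat d_\nu\phi_\nu,\qquad \hat d_\nu=\frac1n\sum_{i=1}^n\phi_\nu(X_i)w(X_i),$$
and $f$ by $g_n/w$. We are concerned with
$$T_n=\frac nm\int(g_n-Eg_n)^2,\qquad T_n^*=\frac nm\int(g_n-g)^2 .$$
These are the functionals of Viollaz (1980), with all his summation factors equal to one. Write $K_m(x,y)=\sum_{\nu\le m}\phi_\nu(x)\phi_\nu(y)$ and
$$M_m(h)=\frac1m\int K_m(x,x)h(x)\,dx,\qquad V_m(h)=\frac1m\iint K_m(x,y)^2h(x)h(y)\,dx\,dy .$$
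Under a growth condition on $m$, the variable $m^{1/2}(T_n-M_m(h))$ is approximately $N(0,2V_m(h))$.

Viollaz defines the statistics for an arbitrary system and finds the limit for two. Transferred to $[0,1]$, and under his regularity conditions, his results are
$$V_m(h)\to\int h^2\quad\text{(trigonometric)},\qquad V_m(h)\to\frac1\pi\int\frac{h^2(x)\,dx}{\sqrt{x(1-x)}}\quad\text{(Legendre)}. \tag{1.1}$$
Both limits are integrals of $h^2$, and so depend on the unknown density. Is this an accident of the two examples? Could another system make the variance smaller, or even free of $f$, and at what cost? We show that the cost is paid in bias.

Let $e_1=1$, $e_{2k}=\sqrt2\cos2\pi kx$ and $e_{2k+1}=\sqrt2\sin 2\pi kx$. For $s>0$ put $\|u\|_s^2=\sum_j j^{2s}|\langle u,e_j\rangle|^2$. Let $P_m$ and $\Pi_m$ be the orthogonal projections on the first $m$ of the $\phi_\nu$ and of the $e_j$, respectively, and let $Q_m=I-P_m$. The bias of $g_n$ is $-Q_mg$.

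**Definition 1.1.** The maximal bias, the resolution and the efficiency of order $s$ of a system are
$$b_m=\sup_{\|u\|_s\le1}\|Q_mu\|,\qquad r_m=b_m^{-1/s},\qquad \theta_s=\liminf_{m\to\infty} r_m/m .$$

The trigonometric system has $r_m=m+1$. Thus $r_m$ is essentially the number of trigonometric terms that give the same maximal bias. Always $r_m\le m+1$, because some nonzero combination of $e_1,\dots,e_{m+1}$ is annihilated by $P_m$. Hence $0\le\theta_s\le1$. Put
$$c_s=\int_0^1(1-x^{2s})^2\,dx=\frac{8s^2}{(2s+1)(4s+1)} .$$

For $0<\theta\le1$, let $\lambda_s(\theta)$ be the largest $\lambda$ such that $\liminf V_m(h)\ge\lambda\int h^2$ for all bounded $h\ge0$ and all systems with $\theta_s\ge\theta$. We prove that
$$\lambda_s(\theta)=c_s\theta\quad(0<\theta<1),\qquad \lambda_s(1)=1. \tag{1.2}$$
The jump reflects a rigidity: if $\theta_s=1$ for a single $s>0$, then $\|P_m-\Pi_m\|_{HS}^2=o(m)$ in Hilbert–Schmidt norm. We find the exact order of stability in this statement, which changes form at $s=\frac12$. We also show that, for $w=1$, a distribution-free limit is compatible with a prescribed bound $r_m\ge\rho_m$ when $\rho_m=o(m)$, and is impossible otherwise.

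The normal approximation itself is not new. It goes back to Bickel and Rosenblatt (1973) for kernel estimates, and to Viollaz (1980) and Ghorai (1980) for series. We derive the form we need from Hall (1984). Robins, Li, Tchetgen Tchetgen and van der Vaart (2016) treat general quadratic statistics, with $m$ larger than $n$, under the hypothesis that $K_m^2$ concentrates near the diagonal. They verify this for the usual bases and suggest heuristically that completeness should bring it about. Our results show that completeness does not suffice, and that full efficiency does. Ghosh and Huang (1991) optimize the kernel in the Bickel–Rosenblatt test. The effect of the choice and ordering of a basis on Szegő-type theorems is studied by Morrison (1995) and Remadevi (2003).

The closest rigidity theorem is that of Brezis and Gómez-Castro (2017). They show that a basis attaining the optimal $H_0^1$ approximation constant *exactly, for every* $m$, is an eigenbasis of the Laplacian. We require only asymptotic optimality, and we obtain a sharp modulus. The weights $(1-x^{2s})_+$ behind $c_s$ are those of the minimax test of Ermakov (1990) in Gaussian white noise. What is new in (1.2) is that they govern arbitrary projections and arbitrary $h$, and that the partial sums of a single system can imitate them if and only if $\theta<1$.

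Section 2 reduces the limit law to $V_m$. Section 3 proves the lower bound, and Section 4 constructs systems that approach it. Section 5 treats efficiency near one, and Section 6 distribution-free limits. Section 7 compares tests. Two trace inequalities and a computation for the Legendre system are left to the Appendix.

## 2. Approximations

Operators act on complex $L_2$, a bounded function is identified with multiplication by it, and $z=e^{2\pi ix}$. For $h\ge0$,
$$mV_m(h)=\operatorname{tr}(P_mhP_mh)=\|h^{1/2}P_mh^{1/2}\|_{HS}^2 . \tag{2.1}$$
Consequently a change of $P_m$ by $o(m^{1/2})$ in Hilbert–Schmidt norm changes $V_m(h)$ by $o(1)$. This covers the addition or removal of $o(m)$ orthonormal functions.

If $P$ projects on $\{z^k:k\in\Lambda\}$, then
$$\operatorname{tr}(PhPh)=\sum_j|\hat h(j)|^2\,|\Lambda\cap(\Lambda+j)| . \tag{2.2}$$
By dominated convergence it follows that, for bounded real $h$,
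$$\operatorname{tr}(\Pi_mh\Pi_mh)=m\!\int\! h^2+o(m),\qquad \|(I-\Pi_m)h\Pi_m\|_{HS}^2=o(m). \tag{2.3}$$
The second quantity is $\operatorname{tr}(\Pi_mh^2)-\operatorname{tr}(\Pi_mh\Pi_mh)$.

Define $A$ by $Ae_j=\mu_je_j$, where $\mu_j=j^{-2s}$. Then
$$b_m^2=\|Q_mAQ_m\|=\|A^{1/2}Q_mA^{1/2}\| .$$
Since $A$ is compact and the system is complete, $r_m\to\infty$.

Our growth condition is that $m=m(n)\to\infty$ and, for some $\ell_n\ge1$,
$$\sup_xK_m(x,x)w^2(x)\le m\ell_n,\qquad m\ell_n^2/n\to0. \tag{2.4}$$
Every system constructed below has $\sup_xK_m(x,x)=O(m\log m)$. For these systems (2.4) holds whenever $m\sim Kn^\delta$ with $0<\delta<1$.

**Lemma 2.1.** *Assume (2.4). The density may depend on $n$, provided it is uniformly bounded. Let $H$ be the kernel $w(x)w(y)K_m(x,y)$, centered in each variable with respect to $f$. Then*
$$m\,(T_n-M_m(h))=\frac2n\sum_{i<j}H(X_i,X_j)+o_P(m^{1/2}). \tag{2.5}$$
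*If also $\liminf V_m(h)>0$, then $m^{1/2}(T_n-M_m(h))/(2V_m(h))^{1/2}\to N(0,1)$ in law.*

**Proof.** Let $d=(E\hat d_\nu)_{\nu\le m}$ and $Y_i=(\phi_\nu(X_i)w(X_i))_{\nu\le m}-d$. Then $mT_n=n^{-1}|\sum Y_i|^2$ and $H(X_i,X_j)=Y_i\cdot Y_j$. The covariance matrix of $Y_1$ is $\Sigma=B-dd^{\mathsf T}$, where $B=(\int\phi_\nu\phi_{\nu'}h)$. We have $\|\Sigma\|\le\|B\|\le\|h\|_\infty$, $|d|\le\|g\|$ and $|Y_i|^2\le4m\ell_n$. Hence
$$\operatorname{tr}\Sigma=mM_m(h)+O(1),\qquad EH^2=\operatorname{tr}\Sigma^2=mV_m(h)+O(1).$$
The variance of $n^{-1}\sum|Y_i|^2$ is $O(m^2\ell_n/n)=o(m)$. This gives (2.5).

Theorem 1 of Hall (1984) concerns symmetric, degenerate, square integrable kernels $H$ that may depend on $n$. It states that $\sum_{i<j}H(X_i,X_j)$ is asymptotically $N(0,\frac12n^2EH^2)$ if
$$(EG^2+n^{-1}EH^4)/(EH^2)^2\to0,\qquad G(x,y)=E[H(X_1,x)H(X_1,y)].$$
The quantile transformation extends it to densities depending on $n$. Here $EG^2=\operatorname{tr}\Sigma^4=O(m)$ and $EH^4\le16m^2\ell_n^2EH^2$. So the ratio is $O(m^{-1}+m\ell_n^2/n)$. □

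## 3. The general case

**Theorem 3.1.** *For every system, every $s>0$ and every bounded measurable $h\ge0$,*
$$\liminf_{m\to\infty}\frac{mV_m(h)}{r_m}\ge c_s\int h^2 .$$
*In particular $\liminf V_m(h)\ge c_s\theta_s\int h^2$.*

**Proof.** Write $P=P_m$, $r=r_m$ and $\omega(x)=(1-|x|^{2s})_+$. Define $W$ by $Wz^k=\omega_kz^k$, where $\omega_k=\omega(2k/r)$. Expanding $\|h^{1/2}(P-W)h^{1/2}\|_{HS}^2\ge0$ gives
$$mV_m(h)\ge2\sum_k\omega_k\|P(hz^k)\|^2-\sum_{k,l}\omega_k\omega_l|\hat h(k-l)|^2 . \tag{3.1}$$
Since $2\omega_k\omega_l\le\omega_k^2+\omega_l^2$, the last sum is at most $\|h\|^2\sum\omega_k^2=(c_s+o(1))\,r\|h\|^2$.

Let $v$ be a trigonometric polynomial of degree $L$. Then $vz^k$ involves only the $e_j$ with $j\le2|k|+2L+1$. By the definition of $r$,
$$\|P(vz^k)\|^2=\|v\|^2-\|Q_m(vz^k)\|^2\ge\omega\Big(\frac{2|k|+2L+1}{r}\Big)\|v\|^2 .$$
Also $\|P(hz^k)\|^2\ge\|P(vz^k)\|^2-2\|v\|\,\|h-v\|$. As $r\to\infty$, Riemann sums yield
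$$\liminf r^{-1}\sum_k\omega_k\|P(hz^k)\|^2\ge c_s\|v\|^2-2\|v\|\,\|h-v\| .$$
Let $v\to h$ in $L_2$ and substitute in (3.1). □

## 4. The extremal systems

We split each function of a localized trigonometric basis into several orthogonal pieces, which enter the system at different times. This needs extra dimensions, as in Naimark's dilation of a positive contraction to a projection. We take them from functions that concentrate at the end points, where a weight function can hide them.

Let $\mathcal H_0$ be the set of continuous $h\ge0$ with $h(0)=h(1)=0$.

**Proposition 4.1.** *Fix $s>0$, $0<a\le1$, $N\ge2$ and $0=u_0<u_1<\dots<u_N=1$. Put $q(u)=u_{\nu-1}^{2s}$ for $u_{\nu-1}\le u<u_\nu$, and $q(u)=1$ for $u\ge1$. Define*
$$\frac1\theta=1-a+a\sum_{\nu=1}^Nu_\nu,\qquad c=\int_0^1(1-q(u))^2\,du .$$
*There is a system of trigonometric polynomials with $r_m/m\to\theta$ and $\sup_xK_m(x,x)=O(m\log m)$ such that*
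$$V_m(h)\to\theta\Big(c\int_0^ah^2+\int_a^1h^2\Big)\qquad\text{for every }h\in\mathcal H_0 . \tag{4.1}$$

**Proof.** *Packets.* Divide the positive integers into consecutive blocks $B_b$ of lengths $L_b=\lceil\log(b+1)\rceil$. Let $k_b$ be the first element of $B_b$, so that $k_b\sim b\log b$. For $0\le l<L_b$ put
$$\zeta_{b,l}(x)=L_b^{-1/2}\sum_{k\in B_b}e^{2\pi ik(x-l/L_b)} .$$
Call $\sqrt2\operatorname{Re}\zeta_{b,l}$ and $\sqrt2\operatorname{Im}\zeta_{b,l}$ *packets*, of height $j(\psi)=2k_b$ and center $x(\psi)=l/L_b$. Together with $1$ they form an orthonormal basis. The number of packets of height less than $t$ with center in an interval $J$ is $t|J|+o(t)$.

The function $|\zeta_{b,l}|^2$ is a Fejér kernel centered at $l/L_b$. Therefore $\psi^2\le2L_b$ and, for continuous periodic $h$,
$$\|(h-h(x(\psi)))\psi\|\to0\qquad\text{as } j(\psi)\to\infty . \tag{4.2}$$

*The system.* Call a packet *reserved* if its center is $0$, *split* if its center lies in $(0,a)$, and *plain* otherwise. List the split packets by nondecreasing height as $\psi_1,\psi_2,\dots$. List the reserved packets in the same way, and deal them out in order, $N-1$ to each $\psi_i$. We have $j(\psi_i)\sim i/a$, whereas the reserved packets given to $\psi_i$ have heights of order $i\log i$.

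Let $E_i$ be the span of $\psi_i$ and its reserved packets. Choose an orthonormal basis $v_{i,1},\dots,v_{i,N}$ of $E_i$ with
$$\langle v_{i,\nu},\psi_i\rangle^2=u_\nu^{2s}-u_{\nu-1}^{2s}.$$
This is possible because the right sides sum to one.

Give the function $1$ the entry time $0$, a plain packet $\psi$ the time $j(\psi)$, and $v_{i,\nu}$ the time $j(\psi_i)/u_\nu$. These functions form an orthonormal basis. Arranged by entry time, they are our system.

Let $P^t$ project on the functions with entry time less than $t$, and put $Q^t=I-P^t$. The rank of $P^t$ is $t/\theta+o(t)$. So there are $t^-$ and $t^+$, both asymptotic to $\theta m$, with $P^{t^-}\le P_m\le P^{t^+}$. By construction,
$$\|Q^t\psi_i\|^2=q(j(\psi_i)/t)\le(j(\psi_i)/t)^{2s}. \tag{4.3}$$

The range of $P_m$ lies in the span of $1$, the blocks of height less than $t^+$, and $O(m)$ reserved packets from blocks with $b=O(m)$. Hence $K_m(x,x)=O(m)+O(m\log m)$ uniformly in $x$.

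*The bias.* Define $\tilde A$ by $\tilde A1=1$ and $\tilde A\psi=j(\psi)^{-2s}\psi$ for all packets. Then $A\le\tilde A$. Both $\tilde A$ and $Q^t$ preserve the constants, each $E_i$, and the line through each plain packet. We bound $\|Q^t\tilde A^{1/2}\|$ on each of these.

It is zero on the constants and at most $t^{-s}$ on a plain line. It is zero on $E_i$ if $j(\psi_i)<u_1t$. On any other $E_i$ the reserved packets have heights at least a constant times $t\log t$. By (4.3) the norm there is at most $t^{-s}+o(t^{-s})$, uniformly in $i$. Thus $\liminf r_m/m\ge\theta$.

In the other direction, there is a non-reserved packet $\psi$ of height between $t^+$ and $t^++o(m)$. It satisfies $Q_m\psi=\psi$ and $\|\psi\|_s\sim(\theta m)^s$. Hence $r_m/m\to\theta$.

*The variance.* By (2.1) we may replace $P_m$ by $P^t$ with $t=t^-$. Let $Y$ project on the $O(t)$ reserved packets given to those $\psi_i$ with $j(\psi_i)<t$. Since $h(0)=0$, (4.2) gives $\|h^{1/2}Y\|_{HS}^2=o(t)$. In (2.1) we may therefore replace $P^t$ by $R=(I-Y)P^t(I-Y)$.

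The operator $R$ is diagonal in the packet basis. Its eigenvalue $p(\psi)$ is $1$ on plain packets of height less than $t$, is $1-q(j(\psi)/t)$ on split packets, and is $0$ on all other packets. By (4.2), $R^{1/2}hR^{1/2}$ is within $o(t^{1/2})$, in Hilbert–Schmidt norm, of the diagonal operator with eigenvalues $p(\psi)h(x(\psi))$. Therefore
$$\operatorname{tr}(RhRh)=\sum_\psi p(\psi)^2h(x(\psi))^2+o(t)=t\Big(c\int_0^ah^2+\int_a^1h^2\Big)+o(t).$$
Division by $m$ gives (4.1). □

**Theorem 4.1.** *Let $s>0$ and $\eta>0$.*

(i) *For every $0<\theta<1$ there are $a\in(0,1)$ and a system with $r_m/m\to\theta$ such that*
$$\lim V_m(h)\le(c_s+\eta)\,\theta\int h^2 \tag{4.4}$$
*for all $h\in\mathcal H_0$ that vanish outside $(0,a)$. Hence $\lambda_s(\theta)=c_s\theta$.*

(ii) *For some $\theta>0$ there is a system with $r_m/m\to\theta$ for which (4.4) holds for all $h\in\mathcal H_0$.*

**Proof.** Take $u_\nu=\nu/N$ in Proposition 4.1. Then $c\to c_s$ as $N\to\infty$, and $1/\theta=1+a(N-1)/2$. For (i), take $N$ large, solve this equation for $a$, and combine the result with Theorem 3.1. For (ii), take $N$ large and $a=1$. □

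## 5. The efficient case

We now consider systems of efficiency near one. Put
$$D=\limsup_m m^{-1}\|P_m-\Pi_m\|_{HS}^2,\qquad \Delta=\sup_{0\le h\le1}\ \limsup_m\Big|V_m(h)-\int h^2\Big| ,$$
where the supremum is over measurable $h$. Let
$$\Omega_s(\varepsilon)=\begin{cases}\varepsilon^{2s},& 0<s<\frac12,\\ \varepsilon\log(1/\varepsilon),& s\ge\frac12 .\end{cases}$$

**Theorem 5.1.** *For each $s>0$ there are constants $C_s$ and $\varepsilon_s>0$ such that the following hold for $0<\varepsilon\le\varepsilon_s$.*

(i) *Every system with $\theta_s\ge1-\varepsilon$ satisfies $\Delta\le D\le C_s\Omega_s(\varepsilon)$.*

(ii) *Some system with $\theta_s\ge1-\varepsilon$ satisfies $\Delta\ge\Omega_s(\varepsilon)/C_s$.*

**Proof.** Throughout, $C$ denotes constants that depend only on $s$.

*The inequality $\Delta\le D$.* Drop the index $m$ and put $U=P-\Pi$. Then
$$\operatorname{tr}(PhPh)-\operatorname{tr}(\Pi h\Pi h)=2\operatorname{tr}(Uh\Pi h)+\operatorname{tr}(UhUh).$$
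For $0\le h\le1$ the last term lies in $[0,\|U\|_{HS}^2]$. By (2.3), $h\Pi h$ differs from $(\Pi h\Pi)^2$ by $o(m^{1/2})$ in Hilbert–Schmidt norm. Since $\Pi U\Pi=-\Pi Q\Pi$,
$$2\operatorname{tr}(Uh\Pi h)=-2\operatorname{tr}\big(\Pi Q\Pi\,(\Pi h\Pi)^2\big)+o(m).$$
The main term lies between $-2\operatorname{tr}(Q\Pi)=-\|U\|_{HS}^2$ and $0$. Together with (2.3), this gives $\Delta\le D$.

*The bound for $D$.* Put $p_j=\|P_me_j\|^2$, so that $\|P_m-\Pi_m\|_{HS}^2=2\sum_{j>m}p_j$. For all large $j$ we have $r_{j-1}\ge(1-2\varepsilon)j$. Thus Lemma A.1 of the Appendix applies for large $m$, with $\gamma=(1-2\varepsilon)^{-2s}-1\le C\varepsilon$.

Use (A.2) with $L=\lceil m/\varepsilon\rceil$. For $j>2m$ we have $\mu_m-\mu_j\ge(1-2^{-2s})\mu_m$, so
$$\frac1m\sum_{j>2m}p_j\le C\Big(\varepsilon\int_1^{2+1/\varepsilon}x^{-2s}dx+\varepsilon^{2s}\Big)\le C\,\Omega_s(\varepsilon).$$

For $m<j\le2m$ we have $\mu_m-\mu_j\ge\mu_m(j-m)/(Cm)$. Hence, for $1\le d\le m$, inequality (A.1) with $M=m+\lfloor d\rfloor$ gives
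$$\sum_{d/2<j-m\le d}p_j\le C\varepsilon m .$$
Apply this with $d=m2^{-l}$ for $0\le l<\log_2(1/\varepsilon)$. The remaining indices satisfy $j-m\le\varepsilon m$ and contribute at most $\varepsilon m$. Thus
$$\frac1m\sum_{m<j\le2m}p_j\le C\varepsilon\log(1/\varepsilon)\le C\,\Omega_s(\varepsilon),$$
and (i) follows.

*Part (ii) for $s<\frac12$.* In Proposition 4.1 take $a=1$, $N=2$ and $u_1=\varepsilon$. Then $\theta=(1+\varepsilon)^{-1}\ge1-\varepsilon$ and
$$\theta c\le\varepsilon+(1-\varepsilon)(1-\varepsilon^{2s})^2\le1-(1-\varepsilon)\varepsilon^{2s}.$$
Now take $h=\sin^2\pi x$ in (4.1).

*Part (ii) for $s\ge\frac12$.* For $J=4,4^2,\dots$ and each integer $d$ with $2\varepsilon J\le d\le J/2$, put $\sigma_d=\varepsilon J/d\le\frac12$. Consider the two index pairs
$$(j,j')=(2(J-d),\,2(J+d))\quad\text{and}\quad(j,j')=(2(J-d)+1,\,2(J+d)+1).$$
For each of them set
$$\phi_j=\sqrt{1-\sigma_d}\,e_j+\sqrt{\sigma_d}\,e_{j'},\qquad \phi_{j'}=-\sqrt{\sigma_d}\,e_j+\sqrt{1-\sigma_d}\,e_{j'} .$$
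All these pairs are disjoint. For every other index let $\phi_j=e_j$. The resulting system is uniformly bounded.

The operator $Q_mAQ_m$ is a direct sum over these planes and the remaining lines. Its norm is at most $\mu_{m+1}$ on each summand, except possibly on planes with $j\le m<j'$. On such a plane $j'/j\le1+4d/J\le3$, and the norm is
$$\mu_{j'}\big[1+\sigma_d\big((j'/j)^{2s}-1\big)\big]\le(1+C\varepsilon)\mu_{m+1}.$$
Hence $\theta_s\ge1-C\varepsilon$.

Now let $m=2J+1$ with $J$ large, and write $P=P_m$ as a matrix $(P_{k,l})$ in the basis $(z^k)$. Its only nonzero off-diagonal entries are at $\pm(J-d,J+d)$ and at the transposed positions. They equal $\tau_d=(\sigma_d(1-\sigma_d))^{1/2}$.

Take $h=\frac12(1+\sin2\pi x)$. Since $h^2$ has degree two and those entries are far from the diagonal, $\operatorname{tr}(Ph^2)=m\int h^2$. Therefore
$$\int h^2-V_m(h)=\frac{1}{2m}\|Ph-hP\|_{HS}^2 .$$
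The $(k,l)$ entry of $Ph-hP$ has modulus
$$\tfrac14\,|P_{k,l+1}+P_{k+1,l}-P_{k,l-1}-P_{k-1,l}| .$$
At $(k,l)=(J-d,\,J+d-1)$ the first term is $\tau_d$, the second is nonnegative, and the last two vanish. It follows that
$$\int h^2-V_m(h)\ge\frac1{32m}\sum_d\tau_d^2\ge\frac{\varepsilon J}{64m}\sum_d\frac1d\ \longrightarrow\ \frac{\varepsilon}{128}\log\frac1{4\varepsilon}.$$
Replacing $\varepsilon$ by $\varepsilon/C$ completes the proof. □

**Corollary 5.1.** *Suppose that $\theta_s=1$ for one $s>0$. Then $V_m(h)\to\int h^2$ for every bounded $h\ge0$, so $\lambda_s(1)=1$. Let $T_n^{\circ}$ be the trigonometric statistic formed with the same data, weight and $m$. Under (2.4),*
$$m^{1/2}\Big[(T_n-M_m(h))-\Big(T_n^{\circ}-\int h\Big)\Big]\to0\quad\text{in probability}.$$

**Proof.** Letting $\varepsilon\to0$ in Theorem 5.1 gives $D=\Delta=0$. Apply (2.5) to both statistics; for the trigonometric system $M_m(h)=\int h+O(1/m)$. Centering does not increase second moments. So the difference of the two degenerate kernels has second moment at most $\|h\|_\infty^2\|P_m-\Pi_m\|_{HS}^2=o(m)$. □

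**Remark.** There is no conflict with Theorem 4.1(i), because the interval $(0,a)$ there shrinks as $\theta\to1$. The logarithm in Theorem 5.1(ii) is obtained along a subsequence of $m$. For $s\ge\frac12$, we do not know whether it is needed among systems for which $V_m$ converges.

## 6. Distribution-free limits

**Theorem 6.1.** (i) *Suppose that, for some $s>0$, the ratio $r_m/m$ is bounded away from zero along a sequence of values of $m$. Let $w$ be a weight function and $L>0$. Then, along that sequence, $V_m(fw^2)$ cannot converge to one and the same limit for all trigonometric polynomial densities $f$ with $\|f-1\|_s\le L$.*

(ii) *Let $\rho_m=o(m)$. There is a reordering of the trigonometric system with $r_m\ge\rho_m$, for all large $m$ and all $s>0$, which has the following property. If $w=1$, $m\to\infty$ and $m=o(n)$, then for every bounded density*
$$m^{1/2}(T_n-1)\to N(0,2)\quad\text{in law}.$$

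**Proof.** (i) Suppose there is a common limit $v$. It is finite, since $V_m(h)\le\|h\|_\infty^2$. Let $f$ be any trigonometric polynomial density. Then $V_m((1+t(f-1))w^2)$ is a quadratic polynomial in $t$ that tends to $v$ for all small $t\ge0$. Hence it tends to $v$ at $t=1$ also.

By Theorem 3.1, $\int f^2w^4$ is then bounded over all such $f$. This fails for Fejér kernels centered at a Lebesgue point of $w^4$ in $(0,1)$.

(ii) Let $a_t$ be the least integer not less than $t^{1/2}$ and $\max_{m\le3t}\rho_m$. Then $a_t=o(t)$. The sets
$$F_t=\{1,\dots,a_t\}\cup\{2,2^2,\dots,2^t\}$$
increase to the set of all positive integers, and $|F_t|\sim t$. Enumerate the positive integers so that each $F_t$ is an initial segment. List first the constant $1$, and then the cosine and sine of each frequency in turn.

Given $m$, let $t$ be the largest integer with $2|F_t|+1\le m$. Then $t\sim m/2$. For large $m$ we have $P_m\ge\Pi_{a_t}$, and so $r_m\ge a_t\ge\rho_m$.

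Apart from $o(m)$ functions, $P_m$ is the projection with frequency set $\Lambda=\{\pm2,\dots,\pm2^t\}$. For fixed $j\ne0$, the number $|\Lambda\cap(\Lambda+j)|$ stays bounded. By (2.2) and dominated convergence, $V_m(f)\to|\hat f(0)|^2=1$. Finally $|K_m(x,x)-m|\le1$, so $M_m(f)=1+O(1/m)$ and Lemma 2.1 applies. □

The hypothesis of (i) holds whenever the estimate attains the minimax rate. Indeed, let $w=1$ and $s>\frac12$. Suppose that $E\|g_n-f\|^2=O(n^{-2s/(2s+1)})$ uniformly over densities with $\|f-1\|_s\le L$. At $f=1$ the risk is $(m-\|P_m1\|^2)/n+\|Q_m1\|^2$. Hence $m=O(n^{1/(2s+1)})$ and $\|Q_m1\|=O(n^{-s/(2s+1)})$.

Since $\|u\|_\infty\le C\|u\|_s$, the class contains $1+u$ for every $u$ of mean zero with $\|u\|_s$ below a fixed constant. Therefore $b_m=O(n^{-s/(2s+1)})$, and $r_m/m$ is bounded away from zero.

Part (ii) extends to $T_n^*$. For $w=1$,
$$m^{1/2}(T_n^*-T_n)=nm^{-1/2}\|Q_mf\|^2\le nm^{-1/2}r_m^{-2s}\|f\|_s^2 .$$
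Take $\rho_m=m/\log(m+1)$ and $m\sim Kn^\delta$ with $2/(4s+1)<\delta<1$. Then $m^{1/2}(T_n^*-1)\to N(0,2)$ for every bounded density with $\|f\|_s<\infty$.

## 7. Applications

Viollaz (1980, Section 7) observed that the local powers of tests built on different systems depend on unrelated constants $K$ in $m=Kn^\delta$, and so cannot be compared. Definition 1.1 supplies a way to match them: give the two estimates the same maximal bias.

To test $f=f_0$, with $f_0$ bounded, put $h_0=f_0w^2$ and
$$S_n=\frac nm\|g_n-P_m(f_0w)\|^2 .$$
Reject when $m^{1/2}(S_n-M_m(h_0))>z_\alpha(2V_m(h_0))^{1/2}$, where $\Phi(z_\alpha)=1-\alpha$. Define
$$\mathcal E_m=\frac{r_m\int h_0^2}{mV_m(h_0)} .$$

**Theorem 7.1.** *Assume (2.4), $m^3=o(n^2)$ and $\liminf V_m(h_0)>0$. Let the observations have density $f_0+\gamma_n\eta$, where $\eta$ is bounded and $\gamma_n=n^{-1/2}r_m^{1/4}$. Then the probability of rejection is*
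$$\Phi\Big(\mathcal E_m^{1/2}\,\frac{\int\eta^2w^2}{(2\int h_0^2)^{1/2}}-z_\alpha\Big)+o(1).$$
*Moreover:*

(i) *For every system, $\limsup\mathcal E_m\le1/c_s$.*

(ii) *If $\theta_s=1$, then $\mathcal E_m\to1$.*

(iii) *Let $w$ be continuous and vanish at the end points. For every $c>c_s$ there is one system with $\lim\mathcal E_m\ge1/c$ for all continuous $f_0$.*

**Proof.** We have
$$S_n=T_n+\frac nm\gamma_n^2\|P_m(\eta w)\|^2+\frac{2n}m\gamma_n\langle g_n-Eg_n,P_m(\eta w)\rangle .$$
After multiplication by $m^{1/2}$, the second term is $(r_m/m)^{1/2}\int\eta^2w^2+o(1)$. The third has mean zero and variance $O(n\gamma_n^2/m)=o(1)$.

Replacing $h$ by $h_0$ changes $V_m$ by $O(\gamma_n)$. It changes $m^{1/2}M_m$ by $O(m^{1/2}\gamma_n)=O(m^{3/4}n^{-1/2})=o(1)$. The formula now follows from Lemma 2.1. Statements (i), (ii) and (iii) follow from Theorem 3.1, Corollary 5.1 and Theorem 4.1(ii), respectively. □

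The alternatives depend on the system only through $r_m$. Thus $\mathcal E_m$ compares a test with the trigonometric test of the same maximal bias. For $s=1$, the largest possible factor is $15/8$.

A gain is possible only for a system that is tuned to the order of smoothness. If $r_m/m$ tends to the same $\theta>0$ for every $s$, then $\limsup\mathcal E_m\le1$, because $c_s\to1$ as $s\to\infty$. By Lemma A.2 the Legendre system is of this kind, with $\theta=2/\pi$. Whenever the second limit in (1.1) holds for $h_0$, it has
$$\mathcal E_m\to\frac{\int h_0^2}{\int h_0^2(x)\,(4x(1-x))^{-1/2}\,dx}<1 .$$
So, when bias is matched on a periodic Sobolev ball, the Legendre test has smaller local power than the trigonometric test.

## APPENDIX

**A.1. Two trace inequalities.** The following lemma uses the bias bound at indices beyond $m$. This is where it matters that all the $P_m$ come from one system.

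**Lemma A.1.** *Let $\gamma\ge0$, and suppose that $b_{j-1}^2\le(1+\gamma)\mu_j$ for all $j>m$. Put $p_j=\|P_me_j\|^2$. Then, for integers $M>m$ and $L\ge m$,*
$$\sum_{m<j\le M}p_j(\mu_m-\mu_j)\le\gamma\sum_{m<j\le M}\mu_j , \tag{A.1}$$
$$\sum_{j>m}p_j(\mu_m-\mu_j)\le\gamma\sum_{m<j\le m+L}\mu_j+m\mu_L . \tag{A.2}$$

**Proof.** Choose successively orthonormal vectors $v_M,v_{M-1},\dots,v_{m+1}$ in the range of $\Pi_M$, with $v_j$ orthogonal to $\phi_1,\dots,\phi_{j-1}$. This is possible, since $v_j$ is subject to $(j-1)+(M-j)=M-1$ linear conditions. We have $\langle Av_j,v_j\rangle\le b_{j-1}^2\le(1+\gamma)\mu_j$.

For $i\le M$ put $y_i=\sum_j\langle v_j,e_i\rangle^2$. All the $v_j$ lie in the range of $Q_m$, so $y_i\le1-p_i$. Also $\sum_{i\le m}y_i=\sum_{m<i\le M}(1-y_i)$. Therefore
$$\gamma\sum_{m<j\le M}\mu_j\ \ge\ \sum_{i\le M}y_i\mu_i-\sum_{m<i\le M}\mu_i\ \ge\ \sum_{m<i\le M}(1-y_i)(\mu_m-\mu_i),$$
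which gives (A.1).

Let $\beta_1\ge\beta_2\ge\cdots$ be the eigenvalues of $A^{1/2}Q_mA^{1/2}$. This operator differs from $A^{1/2}Q_{m+i-1}A^{1/2}$ by one of rank at most $i-1$. Hence $\beta_i\le b_{m+i-1}^2\le(1+\gamma)\mu_{m+i}$.

By Ky Fan's inequality, the sum of $L$ diagonal entries of a positive compact operator is at most the sum of its $L$ largest eigenvalues. So
$$\sum_{j\le L}(1-p_j)\mu_j\le(1+\gamma)\sum_{m<j\le m+L}\mu_j .$$
Subtracting $\sum_{m<j\le L}\mu_j$ from both sides gives
$$\sum_{j\le m}(1-p_j)\mu_j-\sum_{m<j\le L}p_j\mu_j\le\gamma\sum_{m<j\le m+L}\mu_j+m\mu_L .$$
Since $\sum_{j\le m}(1-p_j)=\sum_{j>m}p_j$, the left side is at least the left side of (A.2). □

**A.2. The Legendre system.** The next lemma is a form of the classical rule that polynomials need $\pi$ terms per wavelength (Gottlieb and Orszag (1977)).

**Lemma A.2.** *For the Legendre system on $[0,1]$ and every $s>0$, $r_m/m\to2/\pi$.*

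**Proof.** Put $y=2x-1$, so that $z^k=\pm e^{i\pi ky}$, and fix $0<\delta<\frac12$. By Bernstein's theorem on functions analytic in an ellipse, for every $\rho>1$,
$$\|Q_mz^k\|\le C_\rho\,\rho^{-m}\exp\big(\pi|k|(\rho-\rho^{-1})/2\big).$$
With $\rho$ close to $1$, this is exponentially small in $m$, uniformly for $\pi|k|\le(1-\delta)m$. The remaining frequencies of a function $u$ have norm at most $(2(1-\delta)m/\pi)^{-s}\|u\|_s$. Hence $\liminf r_m/m\ge2(1-\delta)/\pi$.

For the converse, take $u=\chi(y)e^{i\pi ky}$, where $\chi\ne0$ is smooth and supported in $|y|\le\delta$, and $\xi=\pi k\sim(1+\delta)m$. The operator $\mathcal Lu=-((1-y^2)u')'$ commutes with $P_m$ on smooth functions. Its eigenvalues on the range of $P_m$ are less than $m^2$. Thus
$$(\xi^2-m^2)\|P_mu\|\le\|(\mathcal L-\xi^2)u\|\le(\delta^2+o(1))\,\xi^2\|u\| ,$$
so $\|P_mu\|\le(\delta+o(1))\|u\|$. The Fourier coefficients of $\chi$ decrease rapidly, so $\|u\|_s\sim(2k)^s\|u\|$. Therefore
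$$\limsup r_m/m\le(1-\delta^2)^{-1/(2s)}\,2(1+\delta)/\pi .$$
Let $\delta\to0$ in both bounds. □

## REFERENCES

[1] Bickel, P. J. and Rosenblatt, M. (1973). On some global measures of the deviations of density function estimates. *Ann. Statist.* **1** 1071–1095.

[2] Brezis, H. and Gómez-Castro, D. (2017). Rigidity of optimal bases for signal spaces. *C. R. Math. Acad. Sci. Paris* **355** 780–785.

[3] Ermakov, M. S. (1990). Minimax detection of a signal in a Gaussian white noise. *Theory Probab. Appl.* **35** 667–679.

[4] Ghorai, J. (1980). Asymptotic normality of a quadratic measure of orthogonal series type density estimate. *Ann. Inst. Statist. Math.* **32** 341–350.

[5] Ghosh, B. K. and Huang, W.-M. (1991). The power and optimal kernel of the Bickel–Rosenblatt test for goodness of fit. *Ann. Statist.* **19** 999–1009.

[6] Gottlieb, D. and Orszag, S. A. (1977). *Numerical Analysis of Spectral Methods: Theory and Applications.* SIAM, Philadelphia.

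[7] Hall, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. *J. Multivariate Anal.* **14** 1–16.

[8] Morrison, K. E. (1995). Spectral approximation of multiplication operators. *New York J. Math.* **1** 75–96.

[9] Remadevi, S. (2003). On Szegő's type theorems. Ph.D. thesis, Cochin University of Science and Technology.

[10] Robins, J., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2016). Asymptotic normality of quadratic estimators. *Stochastic Process. Appl.* **126** 3733–3759.

[11] Viollaz, A. J. (1980). Asymptotic distribution of $L_2$ norms of the deviations of density function estimates. *Ann. Statist.* **8** 322–346.
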